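\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\DD}{\mathcal{D}}
\newcommand{\MM}{\mathcal{MM}}
\newcommand{\rep}{\mathit{repairs}}
\newcommand{\pick}{\mathit{pick}}
\newcommand{\topic}[1]{\medskip\noindent\textbf{\emph{#1.}}}

\title{Positive Views of Disjunctive Databases\\ for Representing Repairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the repairs of an inconsistent database can be obtained succinctly by applying a positive view to a disjunctive database whose disjunctions share no facts, that is, to a set of independent choices. We answer the question for every fixed set of functional dependencies. If the left-hand sides form a chain, up to equivalence, then one conjunctive query over a disjunctive database of linear size suffices. In every other case, already for two keys, there are databases with at most $n$ facts for which any such view consists of $2^{\Omega(n^{1/24})}$ ground rules. The bound is unconditional and allows arbitrary auxiliary facts and rule bodies of any length, so it applies to U-relational databases. Finally, we show that for cardinality-based repairs chains still have linear representations, whereas a key together with a non-key dependency may require $2^{\Omega(\sqrt n)}$ rules.
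\end{abstract}

\section{Introduction}

A database that violates its integrity constraints can usually be corrected in many ways. Its minimal corrections are called \emph{repairs}, and the query answers common to all of them are the \emph{consistent answers}~\cite{ABC}. Since there may be exponentially many repairs, one would like to store them implicitly, as the possible worlds of an incomplete database.

Molinaro, Chomicki and Marcinkowski~\cite{MCM} studied this problem for \emph{disjunctive databases}. They identified a least disjunctive database, the \emph{canonical} one, whose minimal models are the repairs. Under one key it has linear size and its disjunctions are pairwise disjoint. Under one non-key functional dependency, or under two keys, it can have exponential size. In their setting the minimal models must themselves be the repairs. The following example shows what can be gained by letting a query stand between the two.

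\begin{example}\label{ex:intro}
Take the relation
\begin{center}
\begin{tabular}{|c|c|c|}
\multicolumn{3}{c}{\emph{course}}\\ \hline
\emph{Title} & \emph{Lecturer} & \emph{Room}\\ \hline
\emph{db} & \emph{ann} & 1\\
\emph{db} & \emph{ann} & 2\\
\emph{db} & \emph{bob} & 3\\
\emph{db} & \emph{bob} & 4\\ \hline
\end{tabular}
\end{center}
with the dependency $\mathit{Title}\to\mathit{Lecturer}$. A repair keeps both facts of one lecturer. The canonical disjunctive database has four disjunctions, one for each way of selecting a fact of \emph{ann} and a fact of \emph{bob}; with $m$ lecturers it would have $2^m$. Alternatively, we can store the table as it is, add the single disjunction $\mathit{teaches}(\mathit{db},\mathit{ann})\vee\mathit{teaches}(\mathit{db},\mathit{bob})$, and join the table with \emph{teaches}. The two minimal models then yield the two repairs.
\end{example}

General background on repairs can be found in~\cite{Bertossi}.

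We call a disjunctive database with pairwise disjoint disjunctions an \emph{OR-database}. Its minimal models are, in effect, the repairs of a database with one key. Example~\ref{ex:intro} thus suggests a question: \emph{can the exponential cases of~\cite{MCM} always be recovered from the linear case by a positive query?} The evidence is encouraging. We will see that both exponential families of~\cite{MCM} can be recovered in polynomial size, and so can the $m!$ repairs of the full $m\times m$ relation with two keys. The formalism is also an established one. An OR-database with a set of ground positive rules is a tuple-level \emph{U-relational database}~\cite{AJKO}. U-relations generalize, and can be exponentially more succinct than, world-set decompositions~\cite{AJKO,OKA}. The latter and OR-objects~\cite{INV} are among the alternatives proposed in~\cite{MCM}.

We show that the answer is negative, and we determine for which functional dependencies it is positive. If the dependencies are equivalent to a \emph{chain}, that is, to a set whose left-hand sides are ordered by inclusion, a fixed conjunctive query and an OR-database of linear size suffice. For any other set, some databases with at most $n$ facts require $2^{\Omega(n^{1/24})}$ ground rules, however large the OR-database and however long the rule bodies. Disjointness and positivity are both needed for this bound: without either of them, polynomial size is always possible. For cardinality-based repairs~\cite{LB} we prove the same upper bound for chains, and a $2^{\Omega(\sqrt n)}$ lower bound for a particular pair of dependencies.

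Chains are known to be the boundary for counting repairs in polynomial time~\cite{LKW,CLPS}. Our upper bounds use the nested block structure from that work, and the passage from two keys to other dependencies is a fact-wise reduction of the kind used there. The new part is the lower bound for two keys. It is not based on counting, since a view may produce the same repair many times. The closest lower bounds that we know concern \emph{local proof systems}, which are functions with a prescribed range whose output bits each depend on few input bits~\cite{BDK,KLMS,FLRS}. Here a single rule may read any number of choices, so bounds on locality do not apply. Lower bounds for sampling, such as~\cite{LV}, constrain the output distribution, whereas we constrain only its support. We know of no earlier superpolynomial lower bound for representing repairs by U-relations.

The rest of the paper has the following structure. Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:views} defines the representations and develops two tools for studying them. Section~\ref{sec:fd} classifies the sets of functional dependencies, and Section~\ref{sec:card} deals with cardinality-based repairs. Section~\ref{sec:concl} lists the problems that remain open.

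\section{Preliminaries}\label{sec:prelim}

\subsection{Relational databases}

A database $D$ is a finite set of facts over an infinite domain of constants. Functional dependencies do not link different relations, so we assume that $D$ has a single relation and identify facts with tuples. The restriction of a fact $t$ to a set $X$ of attributes is written $t[X]$.

A functional dependency $X\to Y$ requires facts that agree on $X$ to agree on $Y$. If $X\cup Y$ contains all the attributes, $X$ is a \emph{key}. Let $F$ be a set of functional dependencies. A set $S$ of attributes is \emph{closed} if $X\subseteq S$ implies $Y\subseteq S$ for each $X\to Y$ in $F$. The \emph{closure} of $S$ is its least closed superset. Two sets of dependencies are equivalent exactly when they have the same closed sets. We call $F$ a \emph{chain} if its left-hand sides are linearly ordered by inclusion.

\subsection{Inconsistent databases}

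Two facts \emph{conflict} if together they violate $F$, that is, if the set of attributes on which they agree is not closed. A database is \emph{consistent} if no two of its facts conflict. A \emph{repair} of $D$ is a maximal consistent subset of $D$, and $\rep(D,F)$ is the set of all repairs. A \emph{cardinality-based repair} is a consistent subset of maximum size; in particular, it is a repair.

\subsection{Disjunctive databases}

A disjunctive database $\DD$ consists of finitely many non-empty disjunctions of facts. We write $\MM(\DD)$ for the set of its minimal models. If no fact occurs twice in $\DD$, then $\DD$ is an \emph{OR-database}. The minimal models of an OR-database are obtained by selecting exactly one fact from each disjunction.

\subsection{Computational complexity}

The set $F$ is fixed, and sizes are measured against the number $n$ of facts in $D$. The \emph{size} of a set of disjunctions or rules is the number of occurrences of facts in it. Our lower bounds concern the existence of representations, regardless of the time needed to find them.

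\section{Views for representing repairs}\label{sec:views}

In this section we define the representations, illustrate their power, and translate them into the language of Boolean cubes.

\begin{definition}
A \emph{positive view} over a disjunctive database $\DD$ is a finite set $P$ of ground rules $t\leftarrow p_1\wedge\dots\wedge p_k$, where $k\ge0$, the $p_i$ are facts of $\DD$ and $t$ is any fact. For a set $M$ of facts, $P(M)$ is the set of heads of the rules whose bodies are contained in $M$. The pair $(\DD,P)$ \emph{represents} a set $\mathcal R$ of databases if
\[
\{P(M)\mid M\in\MM(\DD)\}=\mathcal R .
\]
It is an \emph{OR-representation} of $\mathcal R$ if, in addition, $\DD$ is an OR-database.
\end{definition}

The facts of $\DD$ are arbitrary and need not be related to the database being repaired. Reading disjunctions as variables and rule bodies as partial valuations gives the tuple-level U-relational databases of~\cite{AJKO}.

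The next two examples concern a binary relation in which both attributes are keys. Its facts are the edges of a bipartite graph, and its repairs are the maximal matchings.

\begin{example}
The two-key family of~\cite{MCM} has the facts $t_{i1}=(a,b_i)$, $t_{i2}=(a_i,b_i)$ and $t_{i3}=(a_i,b_i')$ for $i=1..m$. Its canonical disjunctive database is exponential. One repair is $\{t_{12},\dots,t_{m2}\}$. Each of the others consists of $t_{i1}$ and $t_{i3}$ for some $i$, and one of $t_{j2},t_{j3}$ for every $j\ne i$. Take the disjunctions $u_0\vee\dots\vee u_m$ and $v_{j2}\vee v_{j3}$ for $j=1..m$. The rules
\[
t_{i2}\leftarrow u_0,\qquad t_{i1}\leftarrow u_i,\qquad t_{i3}\leftarrow u_i,\qquad t_{jh}\leftarrow u_i\wedge v_{jh},
\]
where $i,j=1..m$, $j\neq i$ and $h\in\{2,3\}$, give an OR-representation of size $O(m^2)$.
\end{example}

\begin{example}
Let $D=\{1,\dots,m\}^2$, so that the repairs are the permutations. Use $2m$ disjunctions to choose two arbitrary functions $g_1,g_2$ from $\{1,\dots,m\}$ to itself. Put $f_h(i)=g_h(i)$ if $g_h(g_h(i))=i$, and $f_h(i)=i$ otherwise. Then $f_1$ and $f_2$ range over all involutions, and every permutation is a product of two involutions. Four facts of a minimal model determine $f_2(f_1(i))$. Hence $O(m^5)$ rules deriving the facts $(i,f_2(f_1(i)))$ represent the repairs.
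\end{example}

If disjunctions may overlap, then rules with long bodies make the problem easy.

\begin{proposition}\label{pro:overlap}
For any functional dependencies $F$ and any database $D$ with $n$ facts, $\rep(D,F)$ is represented by a disjunctive database and a positive view of size $O(n^2)$.
\end{proposition}
\begin{proof}
Take a disjunction $\mathit{del}(t)\vee\mathit{del}(t')$ for each conflicting pair. The minimal models correspond to the minimal vertex covers of the conflict graph, which are the complements of the repairs. A fact lies outside a minimal vertex cover if and only if all its neighbours lie inside. So it suffices to derive each $t$ from the conjunction of the facts $\mathit{del}(t')$ with $t'$ in conflict with $t$.
\end{proof}

Negation has the same effect. An OR-database of size $O(n^2)$ can store one fixed repair and guess an arbitrary subset of $D$. A first-order query can then return the subset if it is a repair, and the stored repair if it is not. From now on we consider only OR-representations.

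\topic{Cubes}
A \emph{cube} is a non-empty subset of $\Omega=\{0,1\}^m$ defined by fixing some coordinates. A \emph{half-cube} fixes exactly one. Two cubes are disjoint if and only if they fix some coordinate to opposite values. Consequently, \emph{cubes that meet pairwise have a common point}, and their intersection is a cube.

Let $(\DD,P)$ be an OR-representation of a set $\mathcal R\subseteq\rep(D,F)$. Encode a disjunction of $k$ facts by $k-1$ bits of its own: the $i$-th fact is selected if the first $1$ is in position $i$, and the last fact if all the bits are $0$. This maps a space $\Omega=\{0,1\}^m$ onto $\MM(\DD)$. We write $r(x)\in\mathcal R$ for the repair produced by $x\in\Omega$.

Discard the rules whose bodies hold in no minimal model. The body of any other rule holds exactly on a cube, and we identify the rule with that cube. Rules with the same cube are still counted separately. Thus $r(x)$ is the set of heads of the rules containing $x$.

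\begin{lemma}\label{lem:basic}
\emph{(a)} Rules with conflicting heads are disjoint. \emph{(b)} If $t\in D\setminus r(x)$, then some rule containing $x$ is disjoint from all the rules with head $t$.
\end{lemma}
\begin{proof}
(a) Every $r(x)$ is consistent. (b) By maximality, $r(x)$ contains a fact that conflicts with $t$. Take a rule containing $x$ with that head and apply (a).
\end{proof}

The second tool is a random-sampling form of the fingerprint idea of Kleitman and Winston~\cite{KW}.

\begin{lemma}\label{lem:sample}
Let $C_1,\dots,C_w$ be cubes with a common point, $\mathcal E$ a non-empty finite family of cubes, and $0<\delta<1$. There is a cube $Q$, which is the intersection of at most $1+\delta^{-1}\ln|\mathcal E|$ of the $C_i$, such that every member of $\mathcal E$ that meets $Q$ is disjoint from $C_i$ for at most $\delta w$ indices $i$.
\end{lemma}
\begin{proof}
Draw $h=1+\lfloor\delta^{-1}\ln|\mathcal E|\rfloor$ indices uniformly and independently. A member of $\mathcal E$ that is disjoint from $C_i$ for more than $\delta w$ indices meets all the drawn cubes with probability at most $e^{-\delta h}<1/|\mathcal E|$. So for some draw, each such member is disjoint from a drawn cube. Let $Q$ be the intersection of the cubes in this draw.
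\end{proof}

\section{Functional dependencies}\label{sec:fd}

In this section we prove the main result.

\begin{theorem}\label{th:main}
Let $F$ be a fixed set of functional dependencies.
\begin{enumerate}
\item If $F$ is equivalent to a chain, then the repairs of every database with $n$ facts have an OR-representation of size $O(n)$, computable in polynomial time. Its view consists of ground instances of one conjunctive query, which depends only on $F$.
\item Otherwise, for every sufficiently large $n$ there is a database with at most $n$ facts such that every OR-representation of its repairs has at least $2^{\varepsilon n^{1/24}}$ rules, where $\varepsilon>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

We treat chains first, then two keys, and then the remaining sets. The following lemma separates the cases.

\begin{lemma}\label{lem:closed}
The following conditions are equivalent:
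\begin{enumerate}
\item[(a)] $F$ is equivalent to a chain;
\item[(b)] the intersection of any two non-closed sets is non-closed;
\item[(c)] $F$ is equivalent to $\{X_i\to Z_i\mid i=1..k\}$ for some $k\ge0$ and sets $X_1\subseteq Z_1\subseteq X_2\subseteq\dots\subseteq X_k\subseteq Z_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume (a). Let $S$ and $S'$ fail to be closed because of $X\to Y$ and $X'\to Y'$ in the chain, respectively, with $X\subseteq X'$. Then $S\cap S'$ contains $X$ but not $Y$, which proves (b).

Assume (b) and put $Z_0=\emptyset$. As long as some non-closed set contains $Z_{i-1}$, let $X_i$ be the least such set, which exists by (b), and let $Z_i$ be its closure. As $Z_i$ properly contains $X_i$, the process stops at some $Z_k$. Each $X_i\to Z_i$ follows from $F$. Conversely, suppose that $S$ is closed under these dependencies but not under $F$. Then $S$ contains $X_1$, hence $Z_1$, hence $X_2$, and so on up to $Z_k$, although no non-closed set contains $Z_k$. This proves (c), and (c) plainly implies (a).
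\end{proof}

\topic{Chains}
Let $F$ be as in Lemma~\ref{lem:closed}(c). The OR-database $\DD$ contains a singleton disjunction $\mathit{orig}(t)$ for each $t\in D$. For each $i=1..k$ and each value $u$ taken by $X_i$ in $D$, it also contains the disjunction of the facts in
\[
\{\pick_i(t[Z_i])\mid t\in D,\ t[X_i]=u\}.
\]
The view $P$ has, for each $t\in D$, the rule
\[
t\leftarrow\mathit{orig}(t)\wedge\pick_1(t[Z_1])\wedge\dots\wedge\pick_k(t[Z_k]).
\]

\begin{proposition}\label{pro:chain}
The pair $(\DD,P)$ is an OR-representation of $\rep(D,F)$ of size $O(n)$.
\end{proposition}
\begin{proof}
The disjunctions are disjoint because $X_i\subseteq Z_i$, and the size is $O((k+1)n)$. We show (1) that each $P(M)$ is a repair and (2) that each repair arises in this way.

(1) Let $M\in\MM(\DD)$. If two facts of $P(M)$ agree on $X_i$, their $\pick_i$ facts belong to $M$ and to the same disjunction, so they are equal. Hence $P(M)$ is consistent.

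Now let $t\in D\setminus P(M)$, and let $i$ be the first index with $\pick_i(t[Z_i])\notin M$. The fact selected from that disjunction is $\pick_i(t'[Z_i])$ for some $t'\in D$ that agrees with $t$ on $X_i$ but not on $Z_i$. So $t'$ conflicts with $t$, and $M$ contains the first $i$ of its $\pick$ facts. If $t'\notin P(M)$, repeat the step with $t'$. The failing index increases and the value on $Z_i$ is preserved. We end with a fact of $P(M)$ that conflicts with $t$, so $P(M)$ is maximal.

(2) Let $r$ be a repair. Since $r$ is consistent, the facts $\pick_i(t[Z_i])$ with $t\in r$ include at most one fact of each disjunction. Extend them to a minimal model $M$. Then $P(M)$ is consistent and contains $r$, so it equals $r$.
\end{proof}

\topic{Two keys}
Let $F$ state that $A$ and $B$ are keys of a relation with attributes $A,B$. Fix $d\ge1$, and put $V=\mathbb F_3^d$ and $q=3^d$. A \emph{line} is a set of three distinct points of $V$ with sum zero. Any two points lie on exactly one line. A \emph{cap} is a subset of $V$ containing no line.

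For every line $\ell$ and every $a\in\ell$, the database $D^*_d$ contains the three facts
\[
(a,\langle a,\ell\rangle),\qquad(\ell_1,\langle a,\ell\rangle),\qquad(\ell_2,\langle a,\ell\rangle).
\]
Here $\langle a,\ell\rangle$, $\ell_1$ and $\ell_2$ are new constants; we call $\ell_1,\ell_2$ the \emph{slots} of $\ell$. There are $3q(q-1)/2$ facts in all. For $a\in V$, let $K_a$ be the set of facts with $A$-value $a$. These facts conflict pairwise. We say that $a$ is \emph{free} in a repair $r$ if $r\cap K_a=\emptyset$.

\begin{lemma}\label{lem:caps}
The free points of any repair of $D^*_d$ form a cap. For every cap there is a repair in which all its points are free.
\end{lemma}
\begin{proof}
Let $a\in\ell$ be free in $r$. Since $(a,\langle a,\ell\rangle)$ cannot be added to $r$, the value $\langle a,\ell\rangle$ is paired in $r$ with a slot of $\ell$. There are only two slots, so the three points of $\ell$ cannot all be free.

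Given a cap, for each line $\ell$ pair the at most two values $\langle a,\ell\rangle$ with $a$ in the cap with different slots of $\ell$. Extend this consistent set to a repair. For $a$ in the cap, every fact of $K_a$ conflicts with one of the chosen facts, so $a$ is free.
\end{proof}

Fix an OR-representation of $\rep(D^*_d,F)$, viewed as a family of cubes. Let $s$ be its number of rules and put $\lambda=\log_2s$. Every fact belongs to a repair and is therefore the head of a rule. Thus $s\ge q$ and $\lambda\ge1$.

The plan is to combine pieces of three points of $\Omega$ so as to obtain a contradiction on one line. The difficulty is that rules witness only the presence of facts, while being free is a statement about absence. We therefore use a weaker kind of witness. For a cube $C$, let $L_a(C)$ be the set of rules that meet $C$ and have their head in $K_a$.

\begin{definition}
A cube $C$ is \emph{$a$-stable} if the set $L=L_a(C)$ satisfies:
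\begin{enumerate}
\item[(S1)] no fact is the head of more than $|L|/4$ rules of $L$;
\item[(S2)] no half-cube both contains a rule of $L$ and is disjoint from more than $|L|/(4\lambda)$ rules of $L$.
\end{enumerate}
A cube $C'$ \emph{respects} the pair $(a,C)$ if $C'$ meets $C$ and is disjoint from at most $|L_a(C)|/8$ rules of $L_a(C)$.
\end{definition}

The next proof uses the observation, due to Ehrenfeucht and Haussler~\cite{EH}, that a small cover by cubes contains a cube fixing few coordinates.

\begin{lemma}\label{lem:line}
Let $\ell$ be a line. There are no cubes $C_a$, $a\in\ell$, such that each $C_a$ is $a$-stable and $C_b$ respects $(a,C_a)$ for all distinct $a,b\in\ell$.
\end{lemma}
\begin{proof}
Suppose that such cubes exist, and write $\ell=\{a,b,c\}$. They meet pairwise, so $W=C_a\cap C_b\cap C_c$ is a cube. By Lemma~\ref{lem:caps}, every point of $W$ lies in a rule with head in $K_a\cup K_b\cup K_c$. One such rule $\sigma$ contains at least a fraction $1/s$ of $W$. Hence $\sigma$ fixes at most $\lambda$ coordinates that $W$ does not fix. By symmetry, assume that the head of $\sigma$ is in $K_a$. Then $\sigma$ belongs to $L=L_a(C_a)$.

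At least $3|L|/4$ rules of $L$ meet both $C_b$ and $C_c$. They also meet $C_a$, and therefore meet $W$. By (S1), at least $|L|/2$ of them have a head different from that of $\sigma$, and so are disjoint from $\sigma$ by Lemma~\ref{lem:basic}(a). Each of these rules fixes some coordinate oppositely to $\sigma$. Since both rules meet $W$, that coordinate is not fixed by $W$.

There are at most $\lambda$ such coordinates. So one half-cube containing $\sigma$ is disjoint from at least $|L|/(2\lambda)$ rules of $L$, contrary to (S2).
\end{proof}

Algorithm~1 finds a stable cube around any $x$ for which $a$ is free in $r(x)$. The word ``first'' refers to fixed orders on facts, rules and half-cubes. The way it discards a fraction of the candidates at each costly step goes back to~\cite{EH} and to the clique versus stable set protocol of Yannakakis~\cite{Yan}.

\medskip
\noindent\begin{minipage}{\textwidth}
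\hrule\smallskip
\textbf{Algorithm 1}\\
\textbf{Input:} $a\in V$, a cube $C$, and $x\in C$ such that $a$ is free in $r(x)$\\
\textbf{Output:} an $a$-stable cube that contains $x$ and is contained in $C$\smallskip

\begin{tabular}{rl}
1: & while $C$ is not $a$-stable\\
2: & \quad if (S1) fails, let $t$ be the first fact violating it\\
3: & \qquad let $\sigma$ be the first rule containing $x$ and disjoint from all rules with head $t$\\
4: & \qquad $C:=C\cap\sigma$ \quad(a \emph{major} step)\\
5: & \quad else let $H$ be the first half-cube violating (S2)\\
6: & \qquad if $x\in H$ then $C:=C\cap H$ \quad(a \emph{major} step)\\
7: & \qquad else $C:=C\setminus H$ \quad(a \emph{minor} step)\\
8: & return $C$
\end{tabular}
\smallskip\hrule
\end{minipage}
\medskip

The rule in line~3 exists by Lemma~\ref{lem:basic}(b). Throughout, $C$ is a cube containing $x$. A major step removes more than a fraction $1/(4\lambda)$ of $L_a(C)$. A minor step removes at least the rule contained in $H$. Hence the algorithm terminates.

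We now apply the algorithm to many points of $V$ at once. Put $\delta=1/200$ and $w=\lfloor\delta\sqrt q\rfloor$, and assume that $d$ is large enough for $w\ge1$. A \emph{cap sequence} is a sequence $I=(a_1,\dots,a_w)$ of distinct points forming a cap. For each $I$, fix $x_I\in\Omega$ such that all the $a_i$ are free in $r(x_I)$.

Starting from $Q_0=C_1^0=\dots=C_w^0=\Omega$, perform the following \emph{round} for $j=1,2,\dots$:
\begin{enumerate}
\item for each $i$, let $C_i^j$ be the output of Algorithm~1 on $a_i$, $C_i^{j-1}\cap Q_{j-1}$ and $x_I$;
\item let $Q_j$ be a cube given by Lemma~\ref{lem:sample} for $C_1^j,\dots,C_w^j$ and the family of all rules.
\end{enumerate}
All these cubes depend on $I$ and contain $x_I$. Let $\Lambda(Q_1,\dots,Q_{j-1})$ be the set of all the cubes $C_i^j$ that arise from cap sequences whose first $j-1$ rounds produce $Q_1,\dots,Q_{j-1}$.

\begin{lemma}\label{lem:count}
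For every $j\geq1$, we have $|\Lambda(Q_1,\dots,Q_{j-1})|\le2^{13\lambda^3}$.
\end{lemma}
\begin{proof}
Follow one index $i$ through the first $j$ rounds, and let $C$ denote its current cube. The number $|L_{a_i}(C)|$ is at most $s$, never increases, and strictly decreases at each step of Algorithm~1. If there are $h\ge1$ major steps in total, then just before the last one we have $1\le s(1-1/(4\lambda))^{h-1}$. Thus $h\le1+4\lambda\ln s\le4\lambda^2$.

For each major step, record the value of $|L_{a_i}(C)|$ just before it, together with the rule $\sigma$ for a step in line~4, or a blank for a step in line~6. The number of possible records is at most
\[
(s(s+1)+1)^{4\lambda^2}\le s^{12\lambda^2}=2^{12\lambda^3}.
\]

Given $a_i$, the record and $Q_1,\dots,Q_{j-1}$, we can replay the computation without knowing $x_I$. The current cube determines whether a step is taken, and it determines $t$ or $H$. Different steps start from different values of $|L_{a_i}(C)|$, so the record tells us whether the step is major and, if needed, which rule it uses. Finally, there are $q\le s=2^\lambda$ choices of $a_i$.
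\end{proof}

Call the index $i$ \emph{quiet} in round $j$ if
\[
|L_{a_i}(C_i^j\cap Q_j)|\ge\tfrac{15}{16}\,|L_{a_i}(C_i^j)|.
\]
In a round in which $i$ is not quiet, its set of rules is non-empty and shrinks by more than a fraction $1/16$. This can happen at most $1+16\ln s\le13\lambda$ times. Therefore, among the first $\lceil13\lambda/\delta\rceil$ rounds there is one in which at most $\delta w$ indices are not quiet. Let $e=e(I)$ be the first such round.

Apply Lemma~\ref{lem:sample} once more, to $C_1^e,\dots,C_w^e$ and the family $\Lambda(Q_1,\dots,Q_{e-1})$, and call the resulting cube $Q_*$. The \emph{signature} of $I$ is the sequence $(Q_1,\dots,Q_e,Q_*)$.

\begin{lemma}\label{lem:sig}
There are at most $2^{\kappa\lambda^6}$ signatures, where $\kappa$ is an absolute constant.
\end{lemma}
\begin{proof}
There are $O(\lambda)$ values of $e$. Given $Q_1,\dots,Q_{j-1}$, the cube $Q_j$ is an intersection of $O(\lambda)$ members of $\Lambda(Q_1,\dots,Q_{j-1})$. By Lemma~\ref{lem:count} there are $2^{O(\lambda^4)}$ possibilities for it, hence $2^{O(\lambda^5)}$ for $(Q_1,\dots,Q_e)$. The cube $Q_*$ is an intersection of $O(\lambda^3)$ members of $\Lambda(Q_1,\dots,Q_{e-1})$, which leaves $2^{O(\lambda^6)}$ possibilities.
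\end{proof}

Let $\mathcal S$ be a largest set of cap sequences with the same signature. A \emph{sample} is a pair $\omega=(I,i)$ with $I\in\mathcal S$ and $1\le i\le w$. We write $a(\omega)$ for the point $a_i$ of $I$, and $C(\omega)$ for the cube $C_i^e$ of $I$. By construction, $C(\omega)$ is $a(\omega)$-stable. An ordered pair $(\omega,\omega')$ is \emph{good} if $C(\omega')$ respects $(a(\omega),C(\omega))$.

\begin{lemma}\label{lem:pairs}
If $\omega$ and $\omega'$ are independent uniform samples, then $(\omega,\omega')$ is good with probability at least $1-18\delta$.
\end{lemma}
\begin{proof}
With probability at least $1-\delta$, the index $i$ of $\omega=(I,i)$ is quiet for $I$ in round $e$. Fix such an $\omega$, and put $C=C(\omega)$ and $L=L_{a(\omega)}(C)$. We check the two requirements separately.

(a) The cube $C$ belongs to $\Lambda(Q_1,\dots,Q_{e-1})$. It meets $Q_*$, since both contain $x_I$. Every $I'\in\mathcal S$ has the same family $\Lambda(Q_1,\dots,Q_{e-1})$ and the same $Q_*$. By Lemma~\ref{lem:sample}, $C$ is disjoint from $C(\omega')$ with probability at most $\delta$.

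(b) We may assume that $L\ne\emptyset$. Since $i$ is quiet, all but at most $|L|/16$ rules of $L$ meet $Q_e$. Every $I'\in\mathcal S$ has the same $Q_e$, so each rule meeting $Q_e$ is disjoint from $C(\omega')$ with probability at most $\delta$. By Markov's inequality, the probability that more than $|L|/16$ of these rules of $L$ are disjoint from $C(\omega')$ is at most $16\delta$. Outside this event, at most $|L|/8$ rules of $L$ are disjoint from $C(\omega')$.

The three failure probabilities add up to $18\delta$.
\end{proof}

\begin{proposition}\label{pro:twokeys}
Every OR-representation of $\rep(D^*_d,F)$ has $2^{\Omega(q^{1/12})}$ rules.
\end{proposition}
\begin{proof}
It suffices to prove that $\kappa\lambda^6>\delta^2w$, because $w=\Theta(\sqrt q)$. Assume the opposite. We show (1) that $a(\omega)$ is nearly uniform on $V$, and then (2) that the configuration excluded by Lemma~\ref{lem:line} exists.

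(1) A cap of $i<w$ points can be extended by all but at most $i+\binom i2\le w^2\le\delta^2q$ points. So there are at least $((1-\delta^2)q)^w$ cap sequences. By Lemma~\ref{lem:sig} and our assumption,
\[
\ln|\mathcal S|\ \ge\ w\bigl(\ln q+\ln(1-\delta^2)-\delta^2\ln2\bigr)\ \ge\ w(\ln q-2\delta^2).
\]
Let $\pi$ be the distribution of $a(\omega)$ for a uniform sample $\omega$. It is the average of the $w$ marginals of a uniform member of $\mathcal S$. By subadditivity and concavity of entropy, the entropy of $\pi$ in nats is at least $\ln|\mathcal S|/w$. Hence the relative entropy of $\pi$ with respect to the uniform distribution on $V$ is at most $2\delta^2$. Pinsker's inequality~\cite{CT} states that total variation distance is at most the square root of half the relative entropy. So $\pi$ is within distance $\delta$ of the uniform distribution.

(2) Choose $a,b\in V$ uniformly and independently, and put $c=-a-b$. The three points are uniform and pairwise independent, and they form a line unless $a=b$. For each of the three, choose independently a uniform sample among those having that point. If there is no such sample, take a dummy that belongs to no good pair.

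Any two of the three chosen samples are independent. By (1), each is within total variation distance $\delta$ of a uniform sample. By Lemma~\ref{lem:pairs}, each of the six ordered pairs fails to be good with probability at most $20\delta$. Since
\[
6\cdot20\delta+1/q\le 3/5+1/3<1,
\]
there is an outcome in which $\{a,b,c\}$ is a line and all six pairs are good. The three cubes of this outcome contradict Lemma~\ref{lem:line}.
\end{proof}

\topic{Arbitrary functional dependencies}
It remains to transfer the bound from two keys.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Part~1 follows from Lemma~\ref{lem:closed} and Proposition~\ref{pro:chain}.

For part~2, Lemma~\ref{lem:closed} gives non-closed sets $S_1,S_2$ whose intersection $S_0$ is closed. Map a pair $(u,v)$ to the fact that has a fixed constant on $S_0$, the value $u$ on $S_1\setminus S_0$, the value $v$ on $S_2\setminus S_0$, and a constant encoding $(u,v)$ on all the other attributes.

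The images of two distinct pairs agree exactly on $S_1$ if the pairs share their first component, exactly on $S_2$ if they share the second, and exactly on $S_0$ otherwise. None of these sets contains all the attributes, so the map is injective. Moreover, the images conflict under $F$ if and only if the pairs conflict under two keys. Renaming the heads of rules therefore turns an OR-representation of the repairs of the image of $D^*_d$ into one for $D^*_d$.

Take the largest $d$ with $3q(q-1)/2\le n$. Then $q=\Theta(\sqrt n)$, and Proposition~\ref{pro:twokeys} gives the bound.
\end{proof}

\begin{corollary}
Let $F$ be a set of functional dependencies not equivalent to a chain, and let $D$ be the database of Theorem~\ref{th:main}(2).
\begin{enumerate}
\item[(a)] Suppose that a union of $u$ conjunctive queries, each with at most $k$ relational atoms and any built-in comparisons, maps the minimal models of an OR-database with $h$ facts onto $\rep(D,F)$. Then $uh^k\ge2^{\varepsilon n^{1/24}}$, even if the query depends on $D$.
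\item[(b)] Every U-relational database, world-set decomposition without variables, or table with OR-objects whose possible worlds are the repairs of $D$ has size $2^{\Omega(n^{1/24})}$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Grounding the query produces at most $uh^k$ rules.

(b) In each formalism a world is given by independent choices from finite sets: the values of variables, the rows of components, or the values of OR-objects. Introduce one disjunction for each choice. A fact is assembled from at most one stored entry per attribute, and each entry is conditioned on a conjunction of choices. Introduce one rule for each such assembly. As the arity is fixed, the number of rules is polynomial in the original size.
\end{proof}

\section{Cardinality-based repairs}\label{sec:card}

We now turn to consistent subsets of maximum size. Chains behave as before.

\begin{proposition}
If $F$ is equivalent to a chain, then the cardinality-based repairs of every database with $n$ facts have an OR-representation of size $O(n)$.
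\end{proposition}
\begin{proof}
Start from the representation of Proposition~\ref{pro:chain} and put $Z_0=\emptyset$. For a value $z$ of $Z_i$, let $D_{i,z}=\{t\in D\mid t[Z_i]=z\}$, and let $\nu_i(z)$ be the maximum size of a consistent subset of $D_{i,z}$. In each disjunction of $\pick_i$ facts, keep only those $\pick_i(z)$ for which $\nu_i(z)$ is largest. Delete the rules that mention the others.

We claim that the maximum consistent subsets of $D_{i,z}$ are exactly the sets
\[
\{t\in D_{i,z}\mid\pick_j(t[Z_j])\in M\text{ for all }j>i\},
\]
where $M$ ranges over the minimal models. The case $i=0$ is the proposition. The claim holds for $i=k$ because $D_{k,z}$ is consistent.

Let $i<k$. Facts of $D_{i,z}$ with different values on $X_{i+1}$ do not conflict. Facts with the same value on $X_{i+1}$ and different values on $Z_{i+1}$ do. Hence a maximum consistent subset is obtained precisely as follows: for each value of $X_{i+1}$ extending $z$, choose an extension $z'$ to $Z_{i+1}$ with largest $\nu_{i+1}(z')$, and take a maximum consistent subset of $D_{i+1,z'}$. Different values of $X_{i+1}$ involve different disjunctions, so the claim follows by downward induction.
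\end{proof}

For the lower bound we use error-correcting codes, which are also the hard objects in the sampling bound of~\cite{LV}. We need the following result of Gallager~\cite{Gal}. There are constants $\rho,\gamma\in(0,1)$ and $k_0$ such that, for infinitely many $N$, some binary linear code of length $N$ has at least $2^{\rho N}$ words, has minimum distance greater than $\gamma N$, and is defined by at most $N$ parity checks on at most $k_0$ coordinates each.

\begin{proposition}
Consider a relation with attributes $\mathit{Var},\mathit{Val},\mathit{Clause}$, the key $\mathit{Clause}$, and the dependency $\mathit{Var}\to\mathit{Val}$. For infinitely many $n$ there is a database with $n$ facts such that every OR-representation of its cardinality-based repairs has $2^{\Omega(\sqrt n)}$ rules.
\end{proposition}
\begin{proof}
Write the parity checks of such a code as $O(N)$ clauses of bounded length in the variables $y_1,\dots,y_N$. Add the clauses $\tau_i=y_i\vee\neg y_i$ for $i=1..N$. The database contains a fact $(i,v,\tau)$ whenever setting $y_i=v$ makes a literal of the clause $\tau$ true. It has $n=\Theta(N)$ facts.

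A consistent subset has at most one fact per clause and gives at most one value to each variable. As the clauses are satisfiable, the cardinality-based repairs are the consistent subsets with exactly one fact per clause. In each of them the facts $(i,y_i,\tau_i)$ spell a codeword $y$, and every codeword occurs.

Take an OR-representation with $s$ rules. For each codeword $y$, fix a point $x_y$ whose repair spells $y$. For each $i$, fix a rule $\sigma_i^y$ containing $x_y$ with head $(i,y_i,\tau_i)$. Let $Q_y$ be given by Lemma~\ref{lem:sample} for $\sigma_1^y,\dots,\sigma_N^y$ and the family of all rules, with $\delta=\gamma$.

Suppose that $Q_y=Q_{y'}$ and $y_j\ne y'_j$. The rule $\sigma_j^{y'}$ meets $Q_y$ in $x_{y'}$, so it meets $\sigma_i^y$ for all but at most $\gamma N$ indices $i$. These rules and $\sigma_j^{y'}$ meet pairwise, and thus have a common point $x$. The codeword spelled by $r(x)$ differs from $y$ in coordinate $j$, and in at most $\gamma N$ coordinates altogether. This contradicts the minimum distance.

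Hence the cubes $Q_y$ are distinct. Each is the intersection of at most $1+\gamma^{-1}\ln s$ rules, so $s^{1+\gamma^{-1}\ln s}\ge2^{\rho N}$. This gives $\log_2s=\Omega(\sqrt N)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined when a positive view over pairwise disjoint disjunctions can represent repairs succinctly under functional dependencies. For chains, linear size suffices. For every other set of dependencies, $2^{\Omega(n^{1/24})}$ rules may be necessary. Thus a join removes the blow-up found in~\cite{MCM} for one non-key dependency, while no positive view over an OR-database achieves polynomial size for all databases with two keys.

Three problems remain open. First, we have not tried to optimize the exponent $1/24$, and we do not know whether $2^{\Omega(n)}$ rules can be necessary. Second, our results on cardinality-based repairs are not a classification. In particular, they leave open the case of two keys, where the repairs are the maximum matchings of a bipartite graph. Finally, Proposition~\ref{pro:overlap} uses both overlapping disjunctions and long rule bodies. It would be interesting to know whether overlapping disjunctions give polynomial size for two keys when the view must be a fixed positive query.

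\end{document}
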